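# How To Make the Gradient Zero on Average: Unbiased Stationary Points in Convex and Nonconvex Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

A stochastic method returns a random point $X$, and needs $\Omega(\varepsilon^{-2})$ queries to make $\|\nabla f(X)\|\le\varepsilon$. We ask how many more it needs to make the *mean* gradient much smaller, $\|\mathbb E\nabla f(X)\|\le\delta$, or even zero.

If $f$ is strongly convex, we obtain $\mathbb E\nabla f(X)=0$ exactly, still with $\widetilde O(\varepsilon^{-2})$ queries in expectation. On a fixed budget, $\delta$ costs an additive $\sqrt\kappa\log\frac1\delta$, which is optimal even without noise.

If $f$ is convex or nonconvex, grows with slope $\gamma\ge0$ at infinity, and has stochastic gradients of variance $\mathcal V$ and norm at most $M\le\infty$, the additional cost is $\frac{\mathcal V}{(\gamma+\delta)^2}+\frac{\min\{M,\mathcal V/\delta\}}{\gamma+\delta}$. We prove matching upper and lower bounds for small $\varepsilon$, up to logarithms in the convex case.

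## 1 Introduction

The cost of finding a small gradient with a stochastic oracle is known up to logarithms. For convex objectives, the algorithm SGD3 of Allen-Zhu [1] reaches $\|\nabla f(X)\|\le\varepsilon$ with $\widetilde O(\varepsilon^{-2})$ queries, and this is nearly optimal [13]. For nonconvex objectives the answer is $\Theta(\varepsilon^{-4})$ [4, 14].

However, $\nabla f(X)$ is a random vector, and these results concern only its length. They do not separate systematic error from fluctuation. We call $X$ an **$(\varepsilon,\delta)$-centered point** if
$$\mathbb E\|\nabla f(X)\|^2\le\varepsilon^2\qquad\text{and}\qquad\|\mathbb E\nabla f(X)\|\le\delta ,$$
and we call $\|\mathbb E\nabla f(X)\|$ the *bias*. What does it cost to have $\delta\ll\varepsilon$? Can $\delta$ be zero? To our knowledge, the oracle complexity of this task has not been studied.

**Motivation.** In both examples that motivate [1], the gradient is the violation of a linear constraint. Its mean therefore matters in its own right.

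- *Dual methods* [23]. The dual of $\min\{g(y):y\in Q,\ Ay=b\}$ has gradient $Ay(x)-b$, where $y(x)\in Q$ is the primal response to the prices $x$. Zero bias means that $y(X)$ always lies in $Q$ and is exactly feasible in expectation, even when $b$ is known only through samples. Over $n$ independent runs, the average violation is at most $\delta+\varepsilon/\sqrt n$ in root mean square, so only the bias persists.
- *Matrix scaling.* Here the gradient is the error in the marginals. Zero bias means that a scaling computed from a few sampled rows gives the whole matrix exactly the right marginals in expectation.

### 1.1 Review: Prior Work on the Mean Gradient

**Making the whole gradient small.** One can run an existing method to accuracy $\delta$. This takes $\widetilde O(\delta^{-2})$ queries for convex $f$ [1, 13] and $O(\delta^{-4})$ for nonconvex $f$ [14].

**Waiting for equilibrium.** For SGD with constant step $\eta$, a uniformly random iterate has mean gradient $(x_0-\mathbb Ex_T)/(\eta T)$. This identity underlies the gradient equilibrium of Angelopoulos, Jordan and Tibshirani [2].

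If $f$ has condition number $\kappa$ and the samples are smooth and convex, the iterates converge geometrically to a law with zero mean gradient [12]. The usual bound on the gradient's length requires $\eta\propto\varepsilon^2$, which gives $T\propto\kappa\varepsilon^{-2}\log\frac1\delta$. Momentum accelerates such convergence for quadratics, or under extra conditions on the noise [7]. None of these results gives $\delta=0$ in finite time.

**Debiasing the minimizer.** Multilevel Monte Carlo makes $\mathbb EX$ equal or close to $x^*$ [5, 6]. That goal conflicts with ours. If $f'(x)=\max\{x-x^*,2(x-x^*)\}$ and $\mathbb EX=x^*$, then $\mathbb Ef'(X)=\frac13\mathbb E|f'(X)|$. The technique also takes signed combinations, whereas we must output one point drawn from a probability distribution.

### 1.2 Our Results: Stochastic Convex Optimization

**Approach 1: recursive tilting.** Minimizing the *tilt* $f(x)-\langle v,x\rangle$ produces a point whose gradient is close to $v$. We first find a small gradient and return that point with probability $1/2$. Otherwise we measure the error, aim the next point in the opposite direction, and repeat. The errors telescope, and the later solves can be *less* accurate than the first.

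**Theorem 1** (informal). *For strongly convex $f$, zero bias takes $\widetilde O(\sqrt\kappa+\mathcal V/\varepsilon^2)$ queries in expectation. Bias $\delta$ takes a fixed budget of $O(\sqrt\kappa\log\frac1\delta+\mathcal V\varepsilon^{-2}\log^3\kappa)$.*

Thus the bias converges at the rate of noiseless accelerated gradient descent.

**Approach 2: tilting within a margin.** Without strong convexity, only tilts with $\|v\|\le\gamma$ may be bounded below, for some *margin* $\gamma\ge0$. One unlucky measurement could then call for a correction that no point can deliver. We prevent this by lowering the stopping probability as the outstanding error nears the margin. Define the *price*
$$P\;\overset{\rm def}=\;\frac{\mathcal V}{(\gamma+\delta)^2}+\frac{\min\{M,\ \mathcal V/\delta\}}{\gamma+\delta},\tag{1.1}$$
where $M\le\infty$ bounds the stochastic gradients.

**Theorem 2** (informal). *For convex $f$, an $(\varepsilon,\delta)$-centered point takes $\widetilde O(\mathcal V/\varepsilon^2+P)$ queries in expectation, plus a lower-order term.*

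### 1.3 Our Applications: Stochastic Nonconvex Optimization

**Approach 3: SGD with integral feedback.** Approach 2 only needs to steer the *average* gradient along a trajectory. We do this at the mean-estimation rate without convexity, while keeping the individual gradients as small as SGD does.

**Theorem 3** (informal). *For nonconvex $f$ and small $\varepsilon$, an $(\varepsilon,\delta)$-centered point takes $O(L\Delta\mathcal V/\varepsilon^4+P)$ queries in expectation.*

The additional cost in all three theorems is necessary.

**Theorem 4** (informal). *Bias $\delta$ requires $\Omega(P)$ queries in expectation, even for convex functions of one variable. For strongly convex $f$, a fixed budget must be $\Omega(\sqrt\kappa\log\frac1\delta)$.*

So over the classes with parameters $(\gamma,M)$, zero bias is achievable in finite expected time precisely when $\gamma>0$ and $M<\infty$. In the standard nonconvex model, where $\gamma=0$ and $M=\infty$, Theorems 3 and 4 together with [4] give the complexity $\Theta(L\Delta\mathcal V/\varepsilon^4+\mathcal V/\delta^2)$ for small $\varepsilon$.

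| setting | method | queries |
|---|---|---|
| strongly convex | SGD3 [1] | $\widetilde O(\delta^{-2})$ |
| | constant-step SGD [12] | $O(\kappa\varepsilon^{-2}\log\frac1\delta)$ |
| | Theorem 1, fixed budget | $O(\varepsilon^{-2}\log^3\kappa+\sqrt\kappa\log\frac1\delta)$ |
| | Theorem 1, **$\delta=0$** | $O(\varepsilon^{-2}\log^3\kappa+\sqrt\kappa\log\frac1\varepsilon)$ |
| convex | SGD3 [1, 13] | $\widetilde O(\delta^{-2})$ |
| | Theorem 2, $\delta\le\gamma$ | $\widetilde O(\varepsilon^{-2}+\gamma^{-1}\delta^{-1})$ |
| | Theorem 2, $M<\infty$, **$\delta=0$** | $\widetilde O(\varepsilon^{-2}+\gamma^{-2})$ |
| nonconvex | SGD [14] | $O(\delta^{-4})$ |
| | Theorem 3, no margin | $O(\varepsilon^{-4}+\delta^{-2})$ |
| | Theorem 3, $\delta\le\gamma$ | $O(\varepsilon^{-4}+\gamma^{-1}\delta^{-1})$ |
| | Theorem 3, $M<\infty$, **$\delta=0$** | $O(\varepsilon^{-4}+\gamma^{-2})$ |

Table 1: Cost of an $(\varepsilon,\delta)$-centered point. Only the dependence on $\varepsilon,\delta,\gamma,\kappa$ is shown.

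We do not optimize the logarithms inherited from SGD3, and we do not claim that the $\varepsilon^{-4}$ term is optimal when $M$ is finite.

### 1.4 Roadmap

Section 2 states the problem, and Section 3 reviews SGD3. Section 4 treats strongly convex functions. Section 5 proves the main lemma, which Sections 6 and 7 apply to convex and nonconvex functions. Section 8 gives the lower bounds. Further related work is in Appendix A.

## 2 Preliminaries and Problem Formalization

All norms are Euclidean. For a random vector we write $\|Y\|_{L^2}=(\mathbb E\|Y\|^2)^{1/2}$, and we let $u_+=\max\{u,0\}$. We are given $x_0\in\mathbb R^d$ and assume the following, with all parameters known.

1. $f$ is $L$-smooth, that is, $\nabla f$ is $L$-Lipschitz.
2. A query at $x$ uses fresh randomness and returns $\widehat g$ with $\mathbb E\widehat g=\nabla f(x)$, $\mathbb E\|\widehat g-\nabla f(x)\|^2\le\mathcal V$ and $\|\widehat g\|\le M$. Here $\sqrt{\mathcal V}\le M\le\infty$.
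3. $f$ has margin $\gamma\ge0$, meaning
$$f(x)\ge f(x_0)-\Delta+\gamma\|x-x_0\|\quad\text{for all }x.\tag{2.1}$$

The choice $M=\infty$, $\gamma=0$ is the usual model with bounded variance and bounded initial gap. Every convex function with a nonempty bounded set of minimizers satisfies (2.1) for some $\gamma>0$ and some $\Delta$. In the dual example, (2.1) holds at $x_0=0$ whenever $AQ$ contains the ball of radius $\gamma$ around $b$ and $g$ varies by at most $\Delta$ on $Q$.

Write $f_v(x)=f(x)-\langle v,x\rangle$. A query to $f$ also serves as a query to $f_v$, with the same variance. By (2.1),
$$f_v(x_0)-\inf f_v\le\Delta\quad\text{whenever }\|v\|\le\gamma.\tag{2.2}$$
Also $\gamma\le M$, because $f$ is $M$-Lipschitz.

In the upper bounds we assume $0\le\delta\le\varepsilon$ and $0<\varepsilon^2\le\min\{\mathcal V,L\Delta\}$. We abbreviate
$$m=\gamma+\delta,\qquad\mu=\min\{\varepsilon,m\}.$$

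## 3 Review: Small Gradients in Mean Square

We use the following accelerated form of SGD3. It combines ideas of [1, 13, 20]. We need a mean-square guarantee from a random start, so we include a proof in Appendix B.

**Lemma 3.1.** *Let $\phi$ be convex and $L$-smooth, with an oracle of variance at most $\mathcal V$. The pair $(\phi,x)$ may be random, provided it is chosen before the call and $\mathbb E[\phi(x)-\inf\phi]\le D$. Let $\Lambda=2+LD/\epsilon^2$. There is an algorithm $\mathtt{Solve}(\phi,x,D,\epsilon)$ that makes a fixed number*
$$O\big(\sqrt\Lambda+\mathcal V\epsilon^{-2}\log^3\Lambda\big)$$
*of queries and returns $\bar x$ with $\|\nabla\phi(\bar x)\|_{L^2}\le\epsilon$.*

## 4 Approach 1: Recursive Tilting

In this section $f$ is $\sigma$-strongly convex, $\kappa=L/\sigma$, and $M=\infty$. Every tilt satisfies
$$f_v(x)-\inf f_v\le\|\nabla f_v(x)\|^2/(2\sigma).\tag{4.1}$$

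**Algorithm 1** $\mathtt{Zero}^{\sf sc}(\varepsilon,K)$, where $K\le\infty$ and $\varepsilon_k=(4/3)^k\varepsilon/12$.

1. Find $X_0$ with $\|\nabla f(X_0)\|_{L^2}\le\varepsilon_0$, and set $v_0=0$.
2. For $k=0,1,\dots$:
   - If $k=K$, return $X_k$. Otherwise return $X_k$ with probability $1/2$.
   - Let $Y_k$ be the average of $\lceil\mathcal V/\varepsilon_k^2\rceil$ queries at $X_k$, and set $v_{k+1}=2(v_k-Y_k)$.
   - Set $X_{k+1}=\mathtt{Solve}(f_{v_{k+1}},X_k,25\varepsilon_k^2/\sigma,\varepsilon_{k+1})$.

**Theorem 1.** *Suppose $\varepsilon^2\le\sigma\Delta$.*

*(a) With $K=\infty$, the output is $(\varepsilon,0)$-centered, and the expected number of queries is*
$$O\Big(\sqrt\kappa\log\frac{2\sqrt{\sigma\Delta}}{\varepsilon}+\frac{\mathcal V\log^3(2\kappa)}{\varepsilon^2}\Big).$$

*(b) With $\delta>0$ and $K=\lceil\log_{3/2}(\varepsilon/\delta)\rceil$, the output is $(\varepsilon,\delta)$-centered, and the number of queries is always*
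$$O\Big(\sqrt\kappa\log\frac{2\sqrt{\sigma\Delta}}{\delta}+\frac{\mathcal V\log^3(2\kappa)}{\varepsilon^2}\Big).$$

*Proof.* The stopping coins are independent of everything else, so we may define $X_k,Y_k,v_k$ for all $k$.

**Length.** We claim that
$$\|\nabla f(X_k)-v_k\|_{L^2}\le\varepsilon_k\quad\text{and}\quad\|v_k\|_{L^2}\le3\varepsilon_k.$$
This holds for $k=0$. If it holds for $k$, then $\|\nabla f(X_k)\|_{L^2}\le4\varepsilon_k$ and $\|v_{k+1}\|_{L^2}\le2\sqrt2\,\varepsilon_k\le3\varepsilon_k$. Hence $\|\nabla f_{v_{k+1}}(X_k)\|_{L^2}\le7\varepsilon_k$. By (4.1), the call to $\mathtt{Solve}$ satisfies the hypothesis of Lemma 3.1, which gives the claim for $k+1$. The output $X$ therefore satisfies
$$\mathbb E\|\nabla f(X)\|^2\le\sum_{k\ge0}2^{-k}\cdot16\varepsilon_k^2=144\varepsilon_0^2=\varepsilon^2.$$

**Bias.** We have $\mathbb E\nabla f(X_k)=\mathbb EY_k=\mathbb Ev_k-\frac12\mathbb Ev_{k+1}$. Thus, for every $n$,
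$$\sum_{k<n}2^{-k-1}\,\mathbb E\nabla f(X_k)=-2^{-n-1}\,\mathbb Ev_n.$$
The right side has norm at most $\frac32(2/3)^n\varepsilon_0$, so the bias is zero when $K=\infty$. For finite $K$, take $n=K$ and add the last term $2^{-K}\mathbb E\nabla f(X_K)$. The bias is then at most $6(2/3)^K\varepsilon_0\le\delta$.

**Cost.** For Step 1, call $\mathtt{Solve}$ successively with accuracies $2^j\varepsilon_0$ for $j=J,\dots,0$, where $J=\lceil\log_2(\sqrt{\sigma\Delta}/\varepsilon_0)\rceil$. The first call uses the gap $\Delta$, and the others use (4.1).

Every call in either step has $\Lambda=O(\kappa)$. A call with accuracy $\epsilon$ thus costs $O(\sqrt\kappa+\mathcal V\epsilon^{-2}\log^3(2\kappa))$, which also covers the batch $Y_k$. The terms containing $\mathcal V$ form two geometric series, with total $O(\mathcal V\varepsilon^{-2}\log^3(2\kappa))$. Finally, Step 2 makes at most $K$ calls, and at most one in expectation. ∎

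## 5 An Auxiliary Lemma on Bounded Tilts

We first isolate what is needed from an optimization method.

**Definition 5.1.** A *$(B,\alpha,\nu)$-tracker* takes a target $v$ with $\|v\|\le\gamma$ and makes a sequence of queries. Among them, $B$ queries at predetermined positions are *recorded*. Let $x_1,\dots,x_B$ be the recorded points, let $\widehat g_1,\dots,\widehat g_B$ be the answers, and put $S_n=\sum_{i\le n}(\widehat g_i-v)$. We require:

- **(T1)** $\frac1B\sum_{i\le B}\mathbb E\|\nabla f(x_i)-v\|^2\le\alpha^2$.
- **(T2)** $\|S_\tau\|_{L^2}\le B\nu$ for every stopping time $\tau\le B$.

The next algorithm keeps a vector $w$, the error that later rounds still have to cancel. The slack $s$ measures how far $w$ is from its largest permitted length.

**Algorithm 2** $\mathtt{Zero}$. Set $\rho=\gamma/2$ and $w=0$, and repeat the following round.

1. Set $s=1-\|w\|/\rho$ and $q=s/4$. Run the tracker afresh with target $v=-2w$.
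2. Let $\tau$ be the first $n$ with $\|S_n\|>B\rho/8$, or $\tau=B$ if there is none. Set $\theta=\tau/B$.
3. With probability $q\theta$, return a uniformly random one of $x_1,\dots,x_\tau$.
4. Otherwise, let $Z$ be the projection of $S_\tau/B$ onto the ball of radius $\rho$ around $0$, and update
$$w\leftarrow\frac{(1-2q\theta)w+qZ}{1-q\theta}.$$

**Lemma 5.2.** *Suppose $\gamma>0$ and $\nu\le\gamma/50$. Then $\|w\|<\rho$ always, so every target is admissible. Moreover:*

*(a) The probability of more than $k$ rounds is at most $0.93^k$.*

*(b) The output satisfies $\mathbb E\|\nabla f(X)\|^2\le3\alpha^2+17\nu^2$.*

*(c) The bias is at most $\frac87\omega$, where*
$$\omega=\sup_{\|v\|\le\gamma}\ \frac1B\sum_{i\le B}\mathbb E\Big(\|\widehat g_i-v\|-\tfrac7{16}\gamma B\Big)_+ .$$

*Proof.* Number the rounds from $0$, and let $I_k$ indicate that round $k$ is executed. Within a round, write $t=q\theta\le1/4$. Define $Z$ and the updated values $w',s'$ whether or not the algorithm stops. Given the past and the tracker's run, the algorithm continues with probability $1-t$.

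Call a round *good* if $\|S_\tau\|\le B\rho/8$. In a good round $\theta=1$ and $\|Z\|\le\rho/8$. By (T2) and Markov's inequality, a round is bad with conditional probability at most $64\nu^2/\rho^2\le1/8$. In particular, $\theta$ has conditional mean at least $7/8$.

**(a)** Put $\zeta=\|Z\|/\rho\le1$ and $a=1-s\theta/2\in[1-\theta/2,1]$. The triangle inequality gives
$$(1-t)s'\ge(1-t)-(1-2t)(1-s)-q\zeta=s\Big(a+\frac{\theta-\zeta}4\Big)\ge\frac s2 .$$
So the slack stays positive. Since $(1-t)^2\le a+\theta/16$, we also get
$$\frac{1-t}{s'}\le\frac1s\cdot\frac{a+\theta/16}{a+(\theta-\zeta)/4}.$$
The last fraction is always at most $4/3$, because $\zeta\le1$ and $a\ge1-13\theta/16$. In a good round it is at most $\frac{a+1/16}{a+7/32}\le\frac{34}{39}$. As $\frac78\cdot\frac{34}{39}+\frac18\cdot\frac43<0.93$, we obtain
$$\mathbb E[I_{k+1}/s_{k+1}]\le0.93\,\mathbb E[I_k/s_k].$$
Since $s_0=1$ and $s_k\le1$, this gives $\mathbb EI_k\le0.93^k$.

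The algorithm therefore stops almost surely, so $\sum_k\mathbb E[I_kq_k\theta_k]=1$. It follows that
$$\sum_k\mathbb E[I_kq_k]\le8/7.\tag{5.1}$$

**(b)** Using $t,q\le1/4$ and Young's inequality,
$$(1-t)\|w'\|^2\le(1-2t)\|w\|^2+2q\|w\|\|Z\|+\tfrac43q^2\|Z\|^2\le(1-2t+q)\|w\|^2+\tfrac43q\|Z\|^2.$$
The conditional mean of $\|Z\|^2$ is at most $\nu^2$, and that of $t$ is at least $7q/8$. Hence
$$\mathbb E[I_{k+1}\|w_{k+1}\|^2]\le\mathbb E[I_k\|w_k\|^2]-\tfrac34\mathbb E[I_kq_k\|w_k\|^2]+\tfrac43\nu^2\,\mathbb E[I_kq_k].$$
Summing and using (5.1) gives $\sum_k\mathbb E[I_kq_k\|w_k\|^2]\le\frac{128}{63}\nu^2$.

In round $k$, each index $i\le\tau$ is returned with probability $q_k/B$. By (T1) and $\|v\|=2\|w\|$,
$$\mathbb E\|\nabla f(X)\|^2\le\sum_k\mathbb E\big[I_kq_k(2\alpha^2+8\|w_k\|^2)\big]\le3\alpha^2+17\nu^2.$$

**(c)** The event $\{i\le\tau\}$ is decided before $\widehat g_i$ is drawn. So the contribution of round $k$ to $\mathbb E\nabla f(X)$ is
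$$\mathbb E\Big[I_k\frac{q_k}B\sum_{i\le\tau}\nabla f(x_i)\Big]=\mathbb E\Big[I_k\frac{q_k}B\sum_{i\le\tau}\widehat g_i\Big]=\mathbb E\big[I_kq_k(\theta v+S_\tau/B)\big].$$
On the other hand, Step 4 and $v=-2w$ give
$$\mathbb E[I_{k+1}w_{k+1}]-\mathbb E[I_kw_k]=\mathbb E\big[I_kq_k(\theta v+Z)\big].$$
These differences sum to zero, since $w_0=0$ and $\|\mathbb E[I_kw_k]\|\le0.93^k\rho$. Subtracting,
$$\mathbb E\nabla f(X)=\sum_k\mathbb E\big[I_kq_k(S_\tau/B-Z)\big].$$
Finally, $\|S_{\tau-1}\|\le B\rho/8$ implies
$$\|S_\tau/B-Z\|=\big(\|S_\tau\|/B-\rho\big)_+\le\frac1B\sum_{i\le B}\big(\|\widehat g_i-v\|-\tfrac78\rho B\big)_+ .$$
Together with (5.1), this proves (c). ∎

By part (c), bias can arise only from a single answer whose length is of order $\gamma B$. This accounts for the second term of the price (1.1).

**Corollary 5.3.** *Suppose $P<\infty$ and we have a tracker with*
$$\alpha=\varepsilon/2,\qquad\nu=\mu/100,\qquad B\ge10\min\{M,\mathcal V/\delta\}/m.\tag{5.2}$$
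*Then $O(1)$ runs of it, in expectation, produce an $(\varepsilon,\delta)$-centered point.*

*Proof.* If $\gamma\le\delta$, run the tracker once with $v=0$ and return a uniformly random $x_i$. Property (T1) bounds the length, and the bias is $\|\mathbb ES_B\|/B\le\nu\le\delta$.

Otherwise $\gamma>m/2$, so $\nu\le\gamma/50$ and we run $\mathtt{Zero}$. Parts (a) and (b) of Lemma 5.2 bound the cost and the length. The threshold $c=\frac7{16}\gamma B$ in part (c) is at least $2\min\{M,\mathcal V/\delta\}$.

- If $M\le\mathcal V/\delta$, then $\|\widehat g_i-v\|\le M+\gamma\le c$, so $\omega=0$.
- If $M>\mathcal V/\delta$, then $(u-c)_+\le u^2/(4c)$ gives $\omega\le(\mathcal V+\alpha^2)\delta/(8\mathcal V)\le\delta/4$. ∎

*Remark 5.4.* Suppose we cut $\mathtt{Zero}$ off after $k$ rounds and return $x_0$. The same proof adds $0.93^k(\rho+\|\nabla f(x_0)\|)$ to the bound in (c), and $0.93^k\|\nabla f(x_0)\|^2$ to the bound in (b). For $\delta>0$, a fixed budget thus costs at most one more logarithmic factor.

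## 6 Approach 2: Tilting Within a Margin

**Theorem 2.** *If $f$ is convex and $P<\infty$, an $(\varepsilon,\delta)$-centered point can be found with an expected number of queries*
$$O\Big(\frac{\sqrt{L\Delta}}\mu+\frac{\mathcal V}{\mu^2}\log^3\frac{2L\Delta}{\mu^2}+\frac{\min\{M,\mathcal V/\delta\}}{\gamma+\delta}\Big),\qquad\mu=\min\{\varepsilon,\gamma+\delta\}.$$

*Proof.* Take $\alpha,\nu$ from (5.2), and let $B$ be the least integer that satisfies (5.2) and $B\ge4\mathcal V/\nu^2$. Given $v$, compute $\bar x=\mathtt{Solve}(f_v,x_0,\Delta,\nu/2)$, which is allowed by (2.2). Then record $B$ queries at $\bar x$.

Property (T1) holds because $\nu/2\le\alpha$. For (T2), note that $S_\tau$ equals $\tau\nabla f_v(\bar x)$ plus a stopped martingale with second moment at most $B\mathcal V$. Hence
$$\|S_\tau\|_{L^2}\le B\nu/2+\sqrt{B\mathcal V}\le B\nu.$$
Now apply Corollary 5.3 and the cost bound of Lemma 3.1. ∎

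Convexity enters only through $\mathtt{Solve}$. Any method that makes the gradients of the tilts small in mean square can take its place.

We illustrate the theorem on matrix scaling. Let the rows $a\in[e^{-C},1]^d$, with $d\ge2$, be drawn from any distribution, and let $c$ be a positive probability vector. Scale column $j$ by $e^{y_j}$ and normalize every row to sum to one. Let $c(y)$ be the resulting mean row.

**Corollary 6.1.** *Let $\varepsilon\le1/2$ and $\mu=\min\{\varepsilon,\min_jc_j\}$. From $\widetilde O(\mu^{-2}+\sqrt C\mu^{-1})$ sampled rows in expectation, one can compute a random scaling $Y$ with*
$$\mathbb E\,c(Y)=c\qquad\text{and}\qquad\mathbb E\|c(Y)-c\|^2\le\varepsilon^2.$$

*Proof.* On the subspace $\mathbf 1^\perp$, let $f(y)=\mathbb E_a\log\sum_ja_je^{y_j}-\langle c,y\rangle$. Then $\nabla f(y)=c(y)-c$, and we may take $L=\mathcal V=1$ and $M=\sqrt2$. With $\bar y=\max_jy_j$,
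$$f(y)-f(0)+C+\log d\ \ge\ \sum_jc_j(\bar y-y_j)\ \ge\ \min_jc_j\cdot\|\bar y\mathbf 1-y\|\ \ge\ \min_jc_j\cdot\|y\|.$$
So Theorem 2 applies with $\gamma=\min_jc_j$, $\Delta=C+\log d$ and $\delta=0$. ∎

## 7 Applications to Nonconvex Optimization

For nonconvex $f$, solving a tilt to accuracy $\nu$ would cost $\nu^{-4}$ queries. We instead feed the running sum $S_i$ back into SGD. Following [10, 24], we record the gradient at a random point of each step, so that it measures the change in $f_v$ without bias.

**Algorithm 3** $\mathtt{Track}(v,\eta,\beta,B)$. Set $z_0=x_0$ and $S_0=0$. For $i=1,\dots,B$:

1. Obtain an unrecorded stochastic gradient $\widehat p_i$ of $f_v$ at $z_{i-1}$.
2. Set $d_i=-\eta(\widehat p_i+\beta S_{i-1})$ and $z_i=z_{i-1}+d_i$.
3. Record a query at $x_i=z_{i-1}+U_id_i$, where $U_i$ is uniform on $[0,1]$. Set $S_i=S_{i-1}+\widehat g_i-v$.

**Lemma 7.1.** *Let $\nu\le\alpha\le\sqrt{\mathcal V}$. Suppose that, for a large enough absolute constant $C$,*
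$$B\ge C\Big(\frac{L\Delta\mathcal V}{\alpha^4}+\frac{\mathcal V}{\nu^2}+\frac{L\Delta}{\alpha\nu}\Big).$$
*Set $\lambda=\alpha^2/36$, $\eta=\Delta/(\lambda B)$ and $\beta=18\lambda/(\nu^2B)$. Then $\mathtt{Track}$ is a $(B,\alpha,\nu)$-tracker.*

*Proof.* Put $a=L\eta$. The assumption on $B$ ensures
$$a,\beta\le\tfrac12,\qquad a\mathcal V,\ \beta\mathcal V\le\lambda,\qquad2a^2\beta B\le1.\tag{7.1}$$
Write $h=\nabla f_v$ and define the energy
$$\mathcal E_i=\frac{f_v(z_i)-\inf f_v}\eta+\frac\beta2\|S_i\|^2.$$
By (2.2), $\mathcal E_0\le\lambda B$.

Condition on the first $i-1$ iterations. We have $f_v(z_i)-f_v(z_{i-1})=\mathbb E_{U_i}\langle h(x_i),d_i\rangle$. The two terms $\beta\langle h(x_i),S_{i-1}\rangle$ in the change of energy therefore cancel, and
$$\mathbb E\mathcal E_i-\mathcal E_{i-1}\le-\mathbb E\langle h(x_i),\widehat p_i\rangle+\tfrac\beta2\big(\mathbb E\|h(x_i)\|^2+\mathcal V\big).\tag{7.2}$$

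Write $\widehat p_i=p+\xi$ with $p=h(z_{i-1})$. The point $x_i+U_i\eta\xi$ is independent of $\xi$, so
$$-\mathbb E\langle h(x_i),\xi\rangle=\mathbb E\langle h(x_i+U_i\eta\xi)-h(x_i),\xi\rangle\le a\mathcal V/2.$$
Smoothness also gives
$$-\langle h(x_i),p\rangle\le-\tfrac12\|h(x_i)\|^2-\tfrac12\|p\|^2+\tfrac12L^2\|d_i\|^2,$$
where
$$\mathbb E\,L^2\|d_i\|^2\le a^2\big(2\|p\|^2+2\beta^2\|S_{i-1}\|^2+\mathcal V\big).$$
Substitute these bounds into (7.2) and use (7.1). With $r=1+2a^2\beta$, we get
$$\mathbb E\mathcal E_i\le r\,\mathcal E_{i-1}-\tfrac14\mathbb E\|h(x_i)\|^2+2\lambda.$$

It follows that
$$r^{-i}\mathcal E_i+\tfrac14\sum_{j\le i}r^{-j}\|h(x_j)\|^2+2\lambda(B-i)$$
is a nonnegative supermartingale with initial value at most $3\lambda B$. Moreover $r^B\le3$ by (7.1).

Evaluating at time $B$ gives $\frac1B\sum_j\mathbb E\|h(x_j)\|^2\le36\lambda=\alpha^2$, which is (T1). Optional stopping gives $\mathbb E\|S_\tau\|^2\le18\lambda B/\beta=B^2\nu^2$, which is (T2). ∎

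**Theorem 3.** *If $P<\infty$, then without any convexity an $(\varepsilon,\delta)$-centered point can be found with an expected number of queries*
$$O\Big(\frac{L\Delta\mathcal V}{\varepsilon^4}+\frac{L\Delta}{\varepsilon(\gamma+\delta)}+P\Big).$$
*If $\varepsilon\le\mathcal V/\sqrt{L\Delta}$, this is $O(L\Delta\mathcal V/\varepsilon^4+P)$.*

*Proof.* Take $\alpha,\nu$ from (5.2), and the least $B$ allowed by (5.2) and Lemma 7.1. Apply Corollary 5.3. Each run makes $2B$ queries. The terms $\mathcal V/\varepsilon^2$ and $L\Delta/\varepsilon^2$ in $B$ are at most $L\Delta\mathcal V/\varepsilon^4$, which gives the first bound.

If $\varepsilon\le\mathcal V/\sqrt{L\Delta}$, the middle term is at most the geometric mean of $L\Delta\mathcal V/\varepsilon^4$ and $\mathcal V/m^2$. ∎

## 8 Lower Bounds

**Theorem 4.** *The following statements hold for all randomized algorithms.*

*(a) Suppose $0<m\le\sqrt{\mathcal V}/20$ and $13m^2\le L\Delta$. Suppose an algorithm stops almost surely and has bias at most $\delta$ on every convex instance with $d=1$. Then its worst-case expected number of queries is at least $P/1600$. This includes the case $P=\infty$.*

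*(b) Suppose $\kappa>1$ and $\varepsilon<\infty$. Suppose an algorithm makes at most $T$ exact gradient queries and returns an $(\varepsilon,\delta)$-centered point on every $L$-smooth, $\sigma$-strongly convex quadratic with initial gap at most $\Delta$, in every dimension. Then*
$$\delta\ge\sqrt{\sigma\Delta}\,\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^{T+1}.$$

The case $m=0$ of part (a) follows by letting $\delta\downarrow0$. Part (b) gives $T+1\ge\frac{\sqrt\kappa-1}2\ln(\sqrt{\sigma\Delta}/\delta)$, which matches the first term of Theorem 1(b). It also shows that the random budget in Theorem 1(a) is unavoidable.

### 8.1 Proof of Theorem 4(a)

Let $x_0=0$, and define $H$ by $H(0)=0$ and $H'(x)=\max\{-5m,\min\{Lx,5m\}\}$. A query reveals the entire sample function $H(x)-\xi x$, where
$$|\xi|\le M/2,\qquad\mathbb E\xi^2\le\mathcal V,\qquad\mathbb E\xi\in[0,4m].$$
Such an instance is admissible, because $H(x)\ge5m|x|-25m^2/(2L)$ and $5m\le M/2$.

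The bias condition says that $H'(X)\in[-5m,5m]$ has mean within $\delta$ of $\mathbb E\xi$. Consider two laws of $\xi$, with means $0$ and $\vartheta$. The total variation distance between the two laws of $X$ must satisfy
$$\vartheta-2\delta\le10m\cdot\mathrm{TV}.\tag{8.1}$$
Let $N$ be the expected number of queries under the first law. We may assume that $N$ is finite.

**First term.** Let $\xi=\pm\sqrt{\mathcal V}/2$ under both laws, and take $\vartheta=4m$. Then (8.1) gives $\mathrm{TV}\ge1/5$. The relative entropy per sample is $-\frac12\ln(1-64m^2/\mathcal V)\le64m^2/\mathcal V$. The chain rule and Pinsker's inequality give $2/25\le64m^2N/\mathcal V$. Hence $N\ge\mathcal V/(800m^2)$.

**Second term.** Choose any finite $A$ in the nonempty interval $[4m,\ \min\{M/2,\mathcal V/(4\delta)\}]$. Put $\vartheta=\min\{4m,\mathcal V/A\}$, so that $\vartheta\ge4\delta$.

Under the first law, let $\xi=0$ always. Under the second, let $\xi=A$ with probability $\vartheta/A$, and $\xi=0$ otherwise. The two runs can be coupled to agree until the value $A$ is drawn, so $\mathrm{TV}\le N\vartheta/A$. Now (8.1) gives $N\ge A/(20m)$.

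Take the supremum over $A$, and then the larger of the two lower bounds. ∎

*Remark 8.1.* When $\delta=0$, the second argument works with arbitrarily small $\vartheta>0$. So even sub-Gaussian noise cannot replace the assumption $M<\infty$.

### 8.2 Proof of Theorem 4(b)

**The chain.** We start from a variant of Nesterov's quadratic [22]. Let $r=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$, and define the $n\times n$ symmetric tridiagonal matrix $J$ by
$$y^\top Jy=\sigma\|y\|^2+\tfrac{L-\sigma}4\Big(\sum_{i<n}(y_i-y_{i+1})^2+(1-r)y_n^2\Big).$$
Its spectrum lies in $[\sigma,L]$.

Let $y^*_i=cr^i$. Since $r+r^{-1}-2=4/(\kappa-1)$, we have
$$b\overset{\rm def}=Jy^*=\tfrac12c\sigma(\sqrt\kappa-1)\,e_1.$$
Choose $c>0$ so that the initial gap $\frac12\langle b,y^*\rangle=\frac{c^2\sigma(\sqrt\kappa-1)^2}{4(\sqrt\kappa+1)}$ equals $\Delta$.

Let $u$ be the unit vector obtained from $y^*$ by zeroing its first $T+1$ coordinates and normalizing. As $n\to\infty$, the quantity $\langle u,y^*\rangle^2$ tends to $c^2r^{2T+2}\frac{(\sqrt\kappa-1)^2}{4\sqrt\kappa}$. We can therefore fix $n$ such that
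$$\langle u,y^*\rangle\ge r^{T+1}\sqrt{\Delta/\sigma}.\tag{8.2}$$

Let $D$ be block diagonal with $k$ copies of $J$, and place $b,y^*,u$ in the first block. For a Haar-random orthogonal matrix $O$, take $x_0=0$ and
$$f(x)=\tfrac12\langle Ox,DOx\rangle-\langle b,Ox\rangle.$$

**What the algorithm can reach.** As in [8], we reveal $O$ gradually. First reveal $O^\top b$. At the query $x_t$, reveal $Ox_t$ and then $O^\top DOx_t$, which determines the answer.

At any time, $O$ is known on a subspace $W$, and is conditionally a uniform isometry from $W^\perp$ to $(OW)^\perp$. Thus $Ox_t$ is a vector of $OW$ plus a multiple of a uniform unit vector in $(OW)^\perp$. We generate that unit vector by projecting and normalizing a fresh standard Gaussian vector $\zeta_t$.

By induction, after $t$ queries $OW$ lies in the span of the vectors $D^jb$ and $D^j\zeta_i$ with $i,j\le t$. Treating the output as one more query point, we obtain $OX\in\mathcal K+\mathcal Z$, where
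$$\mathcal K=\operatorname{span}\{D^jb:0\le j\le T\},\qquad\mathcal Z=\operatorname{span}\{D^j\zeta_i:0\le j\le T,\ 1\le i\le T+1\}.$$
Since $J$ is tridiagonal, $\mathcal K$ lies in the first block and is orthogonal to $u$.

Let $\Pi_1$ and $\Pi_{\mathcal Z}$ be the projections onto the first block and onto $\mathcal Z$, and put $\chi=\|\Pi_1\Pi_{\mathcal Z}\|_{\rm op}$. The law of $\mathcal Z$ is invariant under permutations of the blocks. Therefore
$$\mathbb E\chi^2\le\mathbb E\operatorname{tr}(\Pi_1\Pi_{\mathcal Z})\le(T+1)^2/k.$$
Write $OX=y+z$ with $y\in\mathcal K$ and $z\in\mathcal Z$. Then $|\langle u,OX\rangle|\le\chi\|z\|$, while $\|X\|\ge\|(I-\Pi_1)z\|\ge\sqrt{1-\chi^2}\,\|z\|$. Combined with the trivial bound $|\langle u,OX\rangle|\le\|X\|$, this gives
$$|\langle u,OX\rangle|\le\sqrt2\,\chi\,\|X\|.$$

**Conclusion.** The gradient is $O^\top D(Ox-y^*)$. So the algorithm's guarantee implies $\|\mathbb E[OX\mid O]-y^*\|\le\delta/\sigma$ and $\|X\|_{L^2}\le\|y^*\|+\varepsilon/\sigma$. By Cauchy–Schwarz,
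$$\frac\delta\sigma\ \ge\ \langle u,y^*\rangle-\frac{\sqrt2\,(T+1)}{\sqrt k}\Big(\|y^*\|+\frac\varepsilon\sigma\Big).$$
Let $k\to\infty$ and apply (8.2). ∎

# Appendix

## A Other Related Work

**Error feedback.** Correcting an inexact step by later steps of geometrically smaller weight is an old idea. It appears in the proof of the open mapping theorem and in the $\beta$-encoders of [11]. Algorithm 1 reads those weights as stopping probabilities. Algorithm 2 also adapts them, so that the correction always remains possible.

**Unbiased estimation with a restricted range.** Bernoulli factories [16, 18, 21] turn coin flips into exactly unbiased outputs in $\{0,1\}$, and linear factories also require a margin. Jacob and Thiery [17] prove impossibility results for nonnegative unbiased estimators by perturbing the input on a rare event. The second half of Section 8.1 is a quantitative form of their argument.

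**Exchangeability.** The $k$-th smallest of $n$ samples from a continuous distribution has expected quantile exactly $k/(n+1)$. This is zero bias for a quantile loss. Gibbs, Cherian and Candès [15] obtain multivariate analogues for conformal prediction by including the test point in the fit. Our output is a single point computed in advance, and our proofs use no exchangeability.

**Tilts.** Areces, Duchi and Sommers [3] use random tilts to find stationary points of stochastic convex problems. Their criterion is the size of the subgradient. Our tilts are chosen adaptively, to cancel the gradient's mean.

## B Proof of Lemma 3.1

We use the standard guarantee for accelerated SGD (see [19]).

**Fact B.1.** *Let $\phi$ be convex and $\ell$-smooth with minimizer $u$. Starting from $z_0$, $N$ accelerated steps with batch size $b$ give a point $y_N$ with*
$$\mathbb E\phi(y_N)-\phi(u)\le\frac{2\ell\|z_0-u\|^2}{N^2}+\frac{N\mathcal V}{\ell b}.$$

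*Proof.* Let $a_k=k/(2\ell)$ and $A_k=\sum_{j\le k}a_j$, so that $a_k^2/A_k\le1/\ell$. Starting from $y_0=z_0$, set
$$x_k=\frac{A_{k-1}y_{k-1}+a_kz_{k-1}}{A_k},\qquad z_k=z_{k-1}-a_k\widehat g_k,\qquad y_k=x_k-\frac{a_k^2}{A_k}\widehat g_k,$$
where $\widehat g_k$ is the batch estimate of $g=\nabla\phi(x_k)$. Conditionally on the past, smoothness, convexity and expanding the square give
$$\begin{aligned}
A_k\mathbb E\phi(y_k)&\le A_k\phi(x_k)-a_k^2\|g\|^2+\tfrac12a_k^2\,\mathbb E\|\widehat g_k\|^2,\\
A_k\phi(x_k)&\le A_{k-1}\phi(y_{k-1})+a_k\phi(u)+a_k\langle g,z_{k-1}-u\rangle,\\
\tfrac12\mathbb E\|z_k-u\|^2&=\tfrac12\|z_{k-1}-u\|^2-a_k\langle g,z_{k-1}-u\rangle+\tfrac12a_k^2\,\mathbb E\|\widehat g_k\|^2.
\end{aligned}$$
So $A_k(\phi(y_k)-\phi(u))+\frac12\|z_k-u\|^2$ increases by at most $a_k^2\mathcal V/b$ in expectation. Sum over $k$ and use $A_N\ge N^2/(4\ell)$. ∎

*Proof of Lemma 3.1.* It suffices to reach accuracy $31\epsilon$ and then rescale $\epsilon$. If $\epsilon^2\ge LD$, return $x$, since $\mathbb E\|\nabla\phi(x)\|^2\le2LD$.

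Otherwise let $\sigma_s=4^{s-1}\epsilon^2/D$, and let $S$ be the last index with $\sigma_S\le L$. Put $\phi_0=\phi$ and $\widehat x_0=x$. Define
$$\phi_s=\phi_{s-1}+\frac{\sigma_s}2\|\cdot-\widehat x_{s-1}\|^2,\qquad r_s=\frac{4\epsilon}{\sigma_s}\Big(2^{-s}+\frac1S\Big).$$
For $1\le s\le S$, the function $\phi_s$ is $3L$-smooth and $\sigma_s$-strongly convex. Let $x_s^*$ be its minimizer. Note that $r_{s+1}/r_s\in[\frac18,\frac14]$.

Obtain $\widehat x_s$ by applying Fact B.1 to $\phi_s$, starting from $\widehat x_{s-1}$, with
$$N_s=\big\lceil40\sqrt{L/\sigma_s}\big\rceil,\qquad b_s=\big\lceil100N_s\mathcal V/(L\sigma_sr_s^2)\big\rceil.$$
We claim that
$$\|\widehat x_{s-1}-x_s^*\|_{L^2}\le r_s\quad\text{and}\quad\|\widehat x_s-x_s^*\|_{L^2}\le r_{s+1}.$$

- For $s=1$, the first bound follows from $\frac{\sigma_1}2\|x-x_1^*\|^2\le\phi(x)-\inf\phi$.
- Given the first bound for $s$, Fact B.1 and strong convexity yield $\mathbb E\|\widehat x_s-x_s^*\|^2\le(\frac{12}{1600}+\frac1{150})r_s^2\le r_s^2/64$. This is the second bound.
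- Adding $\phi_{s+1}(x_{s+1}^*)\le\phi_{s+1}(x_s^*)$ and $\phi_s(x_s^*)\le\phi_s(x_{s+1}^*)$ gives $\|\widehat x_s-x_{s+1}^*\|\le\|\widehat x_s-x_s^*\|$. This is the first bound for $s+1$.

By Minkowski's inequality, $\|\widehat x_S-\widehat x_{s-1}\|_{L^2}\le\sum_{j=s}^S(r_j+r_{j+1})\le2r_s$. Since $\sigma_{S+1}>L$,
$$\|\nabla\phi(\widehat x_S)\|_{L^2}\le3Lr_{S+1}+2\sum_{s=1}^S\sigma_sr_s\le15\epsilon+16\epsilon.$$
Stage $s$ makes $N_sb_s=O(N_s+\mathcal VS^2/\epsilon^2)$ queries. Finally, $\sum_sN_s=O(\sqrt\Lambda)$ and $S=O(\log\Lambda)$. ∎
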